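\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newenvironment{Proof}[1][]{\medskip\par\noindent{\bf Proof#1:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}

\title{Hopcount and Age Agree up to a $(\log\log n)^{1+o(1)}$ Factor\\ in Vertex-Transitive Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Poisson gossip among $n$ users, where each user pushes its freshest packet to uniformly chosen neighbors and a packet may be corrupted on every hop. Maranzatto, Srivastava and Ulukus conjectured that the hopcount always scales like the age of information. This can fail by a polynomial factor, even on regular graphs. We prove that on every connected undirected vertex-transitive graph, of any degree, the mean hopcount and the mean age $A$ agree up to a factor $(\log\log n)^{1+o(1)}$. The same comparison holds for exponential first-passage percolation between two random vertices of such a graph. It follows that in these networks misinformation takes over at corruption probability $1/A$ per hop, up to the same factor. Whether this factor can be replaced by a constant is left open.
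\end{abstract}

\section{Introduction}
If the information held by a user is old, must it have passed through many hands? We consider this question for gossip networks. A source $n_0$ sends timestamped packets to a network $G=(\cN,E)$ of $n$ users, each of whom keeps the newest packet it has seen and forwards it at random. The \emph{age} of a packet is the time since it left the source, and its \emph{hopcount} is the number of transmissions it has undergone. Age measures freshness. Hopcount governs accuracy, since each transmission is a chance for corruption.

The age has been studied extensively. It is logarithmic in the fully-connected network~\cite{yates} and of order $\sqrt n$ in the ring~\cite{buyukates}, and bounds are known for grids, generalized rings and other structured networks~\cite{connectivity}. Maranzatto and Michelen~\cite{mm} identified the age with a first-passage time and determined its order on all graphs of bounded degree.

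Kaswan and Ulukus~\cite{kaswan} added information mutation to this model. Maranzatto, Srivastava and Ulukus~\cite{msu} then related degradation to the hopcount, and found that hopcount and age have the same order in the fully-connected network and in the ring. They posed the problem of proving this for all gossip networks, which would mean that the freshest networks are also the most resistant to misinformation. Some homogeneity is needed. A leaf of a star has mean age at least $(n-1)/2$ and hopcount at most $3$, and Section~\ref{sec:remarks} gives a regular counterexample. The natural setting is that of vertex-transitive graphs, where all users are alike. It includes complete graphs, rings, generalized rings, tori, hypercubes and all other Cayley graphs. The difficulty there is the degree $d$. A given link is used once every $d$ time units, so a packet could in principle grow old in a few slow hops.

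Hopcounts in first-passage percolation have mostly been analyzed one family at a time. Examples are complete graphs~\cite{janson}, random graphs~\cite{bhh,aminiperes}, hypercubes~\cite{martinsson}, and recently spread-out cycles and mean-field kernels~\cite{deykim1,deykim2}. Aldous~\cite{aldous} treats arbitrary graphs, but studies concentration of the passage time. The closest general result that we know concerns synchronous rumor spreading. The vertex expansion bound of Giakkoupis~\cite{giakkoupis}, combined with the expansion of vertex-transitive graphs~\cite{babai}, bounds the spreading time by $O(\log n\log d)$ times the diameter. However, any comparison that goes through graph distance loses a factor $\log n$ already on $K_n$.

Our main result is that the conjecture holds on all vertex-transitive networks up to a factor $O(\log\log n\,(\log\log\log n)^2)$, with no assumption on degree or geometry. We state it in Section~\ref{sec:model}, together with its analog for two random vertices. The proof rests on the fact that balls in a finite graph cannot grow exponentially forever. In Section~\ref{sec:tails} we show that, at a scale where growth slows down, a fast passage that is not very rare must have many parallel copies. So passages much faster than their mean are exponentially unlikely. In Section~\ref{sec:proof} we show that a path with few hops can be made fast at a small cost in probability, which rules such paths out. In Section~\ref{sec:misinfo} we locate the misinformation threshold up to the same factor. We also replace the factor $d$ in the age bound of~\cite{mm} by $O(\log^2 d\,\log\log n)$ for vertex-transitive graphs.

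\section{System Model and Preliminaries}\label{sec:model}
Throughout, $G$ is a connected, simple, undirected, vertex-transitive graph with $n\ge2$ vertices and degree $d$, and $o$ is a fixed vertex. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. We put
\begin{align}
\kappa=\max\{\log\log n,3\},\qquad \ell=\kappa\log^2\kappa .
\end{align}

\subsection{Routes and Age of Information}
We use the rates of~\cite{yates,msu} with $\lambda=1$. Each node transmits to each neighbor according to a Poisson clock of rate $1/d$, and the source transmits to each node according to a clock of rate $1/n$. The clocks are independent and run on $(-\infty,0]$. The source stamps a packet with the time at which it is sent, and a node accepts a packet only if it is strictly newer than its own.

A \emph{route} is a sequence of transmissions $n_0\to v_1\to\dots\to v_k=o$ at increasing times. It has $k$ hops, and its age is the time from its first transmission to time $0$. The age of information $X$ at $o$ is the least age of a route, and $A=\E X$. A route of age $X$ is \emph{freshest}. The packet stored at $o$ arrived along a freshest route. There may be several such routes, and our results hold for any rule that selects one.

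Reversing time and the direction of every edge gives clocks with the same rates on $[0,\infty)$, and we work with these. A \emph{timed path} is a walk together with an increasing sequence of ring times of its successive directed edges. A route with $k$ hops and age at most $t$ becomes a timed path in $[0,t]$ with $k-1$ edges, leading from $o$ to a node whose source clock rings in $[0,t]$. The expected number of timed paths from $o$ in $[0,t]$ with $j$ edges is $t^j/j!$.

\subsection{Percolation and Hopcount}
Give the edges of $G$ independent exponential weights of mean $d$. Let $T(u,v)$ be the least weight of a path from $u$ to $v$, and let $H(u,v)$ be the number of edges of that path. For sets, $T$ denotes the minimum over their elements. Write $B(W,t)=\{v:T(W,v)\le t\}$.

By memorylessness, $B(W,t)$ and the set reached from $W$ by timed paths in $[0,t]$ are the same Markov chain: each boundary edge adds its outer endpoint at rate $1/d$. The trees formed by these edges also have the same law. Including the source clocks gives the identity of~\cite[Theorem~2]{mm},
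\begin{align}\label{eq:dual}
X\stackrel{\mathrm{law}}{=}\min_v\{T(o,v)+\xi_v\},
\end{align}
where the $\xi_v$ are independent exponentials of mean $n$. The hopcount $H(o,n_0)$ of~\cite{msu} is $1+H(o,v)$ for the minimizing $v$. It is therefore distributed as the number of hops of one particular freshest route.

\begin{thm}\label{thm:main}
For each $\eps\in(0,1)$ there is $c_\eps>0$ such that, in every vertex-transitive network, with probability at least $1-\eps$ all routes of age at most $A/\eps$ have more than $c_\eps A/\ell$ hops. Moreover, the number of hops $H$ of any freshest route satisfies
\begin{align}\label{eq:main}
cA/\ell\le \E H\le eA+1 .
\end{align}
In particular, \eqref{eq:main} holds for $H(o,n_0)$ and for the packet stored at $o$.
\end{thm}

Counting routes gives $\P[X\le t]\le e^t/n$, so $A\ge c\log n$. Hence Theorem~\ref{thm:main} implies $\E H=A^{1+o(1)}$ uniformly over vertex-transitive networks. The proof also gives a statement that does not involve the source.

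\begin{thm}\label{thm:pair}
In every vertex-transitive graph, if $v$ is uniform on $\cN\setminus\{o\}$ and independent of the weights, then
\begin{align}
c\,\E T(o,v)/\ell\le \E H(o,v)\le e\,\E T(o,v).
\end{align}
\end{thm}

\subsection{The Mean Metric}
The function $D(u,v)=\E T(u,v)$ is a metric that is invariant under automorphisms. Put
\begin{align}
U(v,\rho)=\{w:D(v,w)\le\rho\},\qquad R=\max_{uv\in E}D(u,v)\le d,\qquad V(t)=\E|B(o,t)| .
\end{align}

\begin{obs}\label{obs:basic}
The following hold.
\begin{itemize}
\item[(a)] If $B_1,B_2$ are built from independent weights, then $B_2(B_1(W,s),t)$ has the law of $B(W,s+t)$.
\item[(b)] $\P[T(u,v)\le 2D(u,v)]\ge1/2$, and $\P[T(u,v)\le t]\le t/D(u,v)$ for $u\ne v$.
\item[(c)] Fix a family of walks with at most $k$ edges each, and let $\psi(t)$ be the probability that some timed path in $[0,t]$ follows one of them. Then $\psi(t)\le\theta^{-k}\psi(\theta t)$ for $0<\theta\le1$.
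\item[(d)] $A\le y+n/|U(o,y)|$ for all $y\ge0$.
\end{itemize}
\end{obs}

\begin{Proof}
Part (a) is the Markov property. In (b), the first bound is Markov's inequality, and the second follows by making independent attempts in consecutive windows of length $t$. For (c), keep each ring with probability $\theta$ and rescale time. For (d), use in \eqref{eq:dual} the vertex of $U(o,y)$ with the smallest $\xi_v$.
\end{Proof}

The \emph{$\rho$-exits} of a walk $v_0,\dots,v_k$ are $v_{i_1},v_{i_2},\dots$, where $i_0=0$ and $i_j$ is the first $i>i_{j-1}$ with $D(v_{i_{j-1}},v_i)>\rho$. By the triangle inequality,
\begin{align}\label{eq:exits}
\text{a walk from $o$ with fewer than $N$ $\rho$-exits ends in } U(o,N(\rho+R)).
\end{align}

\begin{defn}
A triple $(\rho,h,\Gamma)$ of positive numbers is \emph{admissible} if, for all $t>0$ and all integers $N\ge1$,
\begin{align}
\P[\text{some timed path from $o$ in $[0,t]$ has at least $N$ $\rho$-exits}]\le e^{3ht-\Gamma N/40}.
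\end{align}
\end{defn}

\section{Lower Tails of Passage Times}\label{sec:tails}
Our goal in this section is to find admissible triples with $\rho/\Gamma$ small. We begin with a variance bound, which adapts a martingale argument of Aldous~\cite{aldous}.

\begin{lem}\label{lem:var}
For all $t\ge0$, $V'(t)\le V(t)$ and $\operatorname{Var}|B(o,t)|\le V'(t)\int_0^tV(s)\,ds$.
\end{lem}

\begin{Proof}
A set $W$ grows at total rate at most $|W|$, which gives the first claim. Let $\Psi_s(W)=\E|B(W,s)|$. The martingale $\Psi_{t-s}(B(o,s))$, $0\le s\le t$, runs from $V(t)$ to $|B(o,t)|$. Since $B(W\cup\{v\},\cdot)=B(W,\cdot)\cup B(v,\cdot)$, its jump $\Delta_v$ when $v$ joins at time $s$ lies in $[0,V(t-s)]$. Let $\mu_v$ be the rate of this jump. The generator commutes with the semigroup, so $\E\sum_v\mu_v\Delta_v=V'(t)$ for every $s$. The variance is therefore
\[
\int_0^t\E\sum_v\mu_v\Delta_v^2\,ds\le V'(t)\int_0^tV(t-s)\,ds .
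\]
\end{Proof}

For $0<a<1$ define
\begin{align}
g(a)=\max_{t\ge0}\{\log V(t)-at\},
\end{align}
and let $r(a)$ be the largest maximizer. Thus $r(a)$ is a time at which the growth rate drops to $a$. The function $g$ is convex and decreasing. Since $V(t)\le\min\{e^t,n\}$, we have
\begin{align}\label{eq:g}
0\le g(a)\le\min\{r(a),\log n\},\qquad g(a')\ge g(a)+(a-a')r(a).
\end{align}

Let $r=r(a)$. As $V'(0)=V(0)=1$, we have $r>0$, and so $V'(r)=aV(r)$. Also $V(t)\le e^{g(a)+at}$ for all $t$, with equality at $r$. Lemma~\ref{lem:var} now gives $\operatorname{Var}|B(o,r)|\le V(r)^2$. Call a ball of radius $r$ \emph{large} if it has at least $V(r)/2$ vertices. By Cantelli's inequality and the bound on $V$,
\begin{align}\label{eq:large}
\P[B(o,r)\text{ is large}]\ge\frac15,\qquad \frac{V(2r+s)}{(V(r)/2)^2}\le4e^{as-g(a)}\quad(s\ge0).
\end{align}

Fix $\eta=1/20000$ and an absolute constant $d_0$ with $\log(d_0/8)\ge1/\eta$. The next lemma is the main step. It is a random counterpart of the counting behind the Moore bound for graphs without short cycles, for which see~\cite{moore}.

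\begin{lem}\label{lem:moore}
Let $0<a<1$ and $r=r(a)$.
\begin{itemize}
\item[(i)] For all $s>0$, $\ \P[B(o,s)\not\subset U(o,50(4r+s))]\le100\sqrt{V(2s)\,e^{as-g(a)}}$.
\item[(ii)] If $d\ge d_0$, $a\le\eta$ and $g(a)\ge\log(d/8)$, then $R\le250r$.
\end{itemize}
\end{lem}

\begin{Proof}
Take three independent families of weights, with metrics $T_1,T_2,T_3$ and balls $B_1,B_2,B_3$. Call a pair $(u,v)$ \emph{far} if $D(u,v)>50(4r+s)$. Its \emph{rectangle} is $B_1(u,r)\times B_3(v,r)$. A \emph{bypass} for it is a path of $T_2$-weight at most $s$ from $B_1(u,2r)$ to $B_3(v,2r)$.

By Observation~\ref{obs:basic}(a),(b), a fixed far pair has a bypass with probability $\P[T(u,v)\le4r+s]\le1/50$. By \eqref{eq:large}, both sides of its rectangle are large with probability at least $1/25$. Finally, if $T_2(u,v)\le s$, then its rectangle is contained in
\[
Q=\{(x,y):y\in B_3(B_2(B_1(x,r),s),r)\},\qquad\text{and}\qquad \E|Q|=nV(2r+s).
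\]

(i) Let $\pi$ be the probability in question. If some $v\in B_2(u,s)$ is far from $u$, let $v(u)$ be the $T_2$-closest one. Call $u$ \emph{good} if $v(u)$ exists, both sides of the rectangle of $(u,v(u))$ are large, and no bypass for this pair avoids $B_2(u,s)$.

Condition on $B_2(u,s)$ and on the $T_2$-weights of the edges meeting it. This determines $v(u)$ and leaves all other weights unbiased. A bypass avoiding $B_2(u,s)$ uses only those other weights, so one exists with conditional probability at most $1/50$. Hence
\[
\P[u\text{ is good}]\ge\pi\Big(\frac1{25}-\frac1{50}\Big)=\frac{\pi}{50}.
\]

Suppose that the rectangles of two good vertices $u,u'$ intersect. Then $u'\in B_1(u,2r)$ and $v(u')\in B_3(v(u),2r)$, so the $T_2$-geodesic from $u'$ to $v(u')$ is a bypass for $(u,v(u))$. It must meet $B_2(u,s)$, and therefore $u'\in B_2(u,2s)$.

Let each good $u$ put mass $1/|B_2(u,2s)|$ on every point of its rectangle. By the previous paragraph, each point of $Q$ receives total mass at most $1$. Taking expectations, and using transitivity and \eqref{eq:large},
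\[
\E\left[\frac{\mathbf 1\{o\text{ is good}\}}{|B_2(o,2s)|}\right]\le4e^{as-g(a)} .
\]
By Cauchy--Schwarz, $(\pi/50)^2\le4e^{as-g(a)}V(2s)$, as claimed.

(ii) Take $s=1/\eta$. By \eqref{eq:g} and the choice of $d_0$, we have $s\le\min\{r,d\}$. Suppose that $R>250r$. Then some edge is far. By transitivity every vertex lies in a far edge, so there are at least $n/2$ of them. Orient each one arbitrarily.

Call a far edge \emph{good} if its $T_2$-weight is at most $s$, both sides of its rectangle are large, and no other single edge is a bypass for it. The first condition is independent of the other two. So a far edge is good with probability at least $(1-e^{-s/d})/50\ge s/(100d)$. The rectangles of good edges are disjoint subsets of $Q$, and so
\[
\frac n2\cdot\frac{s}{100d}\le4ne^{as-g(a)}\le\frac{32en}{d}.
\]
This says $s\le6400e<20000$, a contradiction.
\end{Proof}

We now iterate Lemma~\ref{lem:moore} by a block argument of the kind used in~\cite{kesten}. We allow vertices to be grouped into cells of at least $m$ vertices, for a reason explained after the proof.

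\begin{lem}\label{lem:chain}
Let $m\ge1$, $\beta\ge0$ and $0<h\le1$ satisfy $|U(o,\beta)|\ge m$ and $V(t)\le me^{ht}$ for all $t\ge0$. Let $0<a<h$, $r=r(a)$ and $\Gamma=g(a)-\log m$. If
\begin{align}\label{eq:gain}
\Gamma\ge200\,\big(1+h\beta+\log(1/h)\big),
\end{align}
then $(300r,h,\Gamma)$ is admissible, and
\begin{align}\label{eq:leak}
\E\big|B(o,\Gamma/(10h))\setminus U(o,250r)\big|\le me^{-\Gamma/20}.
\end{align}
\end{lem}

\begin{Proof}
Put $s=\Gamma/(20h)$. Since $\Gamma\le\log(V(r)/m)\le hr$, we have $10\beta\le s\le r/20$. Lemmas~\ref{lem:moore}(i) and~\ref{lem:var}, applied at time $2s$, give
\begin{align*}
\P[B(o,2s)\not\subset U(o,250r)]&\le100e^{3hs-\Gamma/2}=100e^{-7\Gamma/20},\\
\E|B(o,2s)|^2&\le(1+1/h)\,m^2e^{4hs}\le(2/h)\,m^2e^{\Gamma/5}.
\end{align*}
By Cauchy--Schwarz, the left side of \eqref{eq:leak} is at most $15h^{-1/2}me^{-3\Gamma/40}$. With \eqref{eq:gain}, this proves \eqref{eq:leak}.

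Let $Z$ be a maximal set of vertices with pairwise $D$-distances greater than $2\beta$. The sets $U(z,\beta)$, $z\in Z$, are disjoint, and the cells $W_z=U(z,2\beta)$ cover $\cN$. We claim that for $t\ge s$,
\begin{align}\label{eq:cells}
\P[T(W_z,W_{z'})\le t]\le\frac4m\,\E|B(z,2t)\cap U(z',\beta)|.
\end{align}
Fix $y\in U(z',\beta)$, and take consecutive time windows of lengths $4\beta$, $t$ and $6\beta$. Suppose the middle one contains a timed path from some $w\in W_z$ to some $w'\in W_{z'}$. By Observation~\ref{obs:basic}(b), with conditional probability at least $1/4$ the other two contain timed paths from $z$ to $w$ and from $w'$ to $y$. The total length is at most $2t$. Summing over $y$ gives \eqref{eq:cells}.

Write $z\to z'$ if $D(z,z')>250r+\beta$. Sum \eqref{eq:cells} over all such $z'\in Z$. For $t=s$ the sum is at most $4e^{-\Gamma/20}$ by \eqref{eq:leak}, and for $t\ge s$ it is at most $4e^{2ht}$. Therefore
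\begin{align}\label{eq:laplace}
\sum_{z':\,z\to z'}\E e^{-3hT(W_z,W_{z'})}\le4e^{-\Gamma/20}+\int_s^\infty3he^{-3ht}\cdot4e^{2ht}\,dt=16e^{-\Gamma/20}\le e^{-\Gamma/40}.
\end{align}

Fix $z_0$ with $o\in W_{z_0}$. A timed path from $o$ with at least $N$ $300r$-exits visits, in order, cells $W_{z_0},\dots,W_{z_N}$ with $z_0\to\dots\to z_N$. Fix such a sequence. Let $\tau_0=0$, and let $\tau_j$ be the first time at which a timed path using rings after $\tau_{j-1}$ leads from $W_{z_{j-1}}$ to $W_{z_j}$. If these cells are visited in order during $[0,t]$, then $\tau_N\le t$. By the strong Markov property, the increments of $(\tau_j)$ are independent with the laws of $T(W_{z_{j-1}},W_{z_j})$. Hence
\[
\P[\tau_N\le t]\le e^{3ht}\prod_{j=1}^N\E e^{-3hT(W_{z_{j-1}},W_{z_j})}.
\]
Summing over all sequences and using \eqref{eq:laplace} proves admissibility.
\end{Proof}

To use \eqref{eq:exits} we must also control $R$. One scale may not be enough for this. For example, if $G$ consists of cliques joined by a perfect matching, growth stalls when a clique fills up, while the matching edges can still be very long in the metric $D$. In that situation we apply Lemma~\ref{lem:chain} a second time, measuring volume in units of $d/8$.

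\begin{lem}\label{lem:scales}
Let $d\ge d_0$. There is an admissible triple $(\rho_0,1,\Gamma_0)$ with $\Gamma_0\le\log n$ such that one of the following holds.
\begin{itemize}
\item[(a)] $\rho_0+R\le C\kappa\Gamma_0$.
\item[(b)] $\Gamma_0\le\rho_0\le C\Gamma_0$, and there is an admissible triple $(\rho_1,h,\Gamma_1)$ with $V(t)\le(d/8)e^{ht}$ for all $t\ge0$ and
\[
1\le1/h\le8\log d\le\rho_0,\qquad10\kappa\le\Gamma_1\le\log(8n/d),\qquad\rho_1+R\le C\kappa\Gamma_1/h .
\]
\end{itemize}
\end{lem}

\begin{Proof}
We make two preliminary observations. First, if $0<b<1$, $m\ge1$ and $g(b)-\log m\ge1$, then
\begin{align}\label{eq:pigeon}
r(a)\le\frac{2\kappa}{b}\,(g(a)-\log m)\quad\text{for some }a\in[b/2,b].
\end{align}
Indeed, \eqref{eq:g} shows that $g'=-r$ almost everywhere, so
\[
\int_{b/2}^b\frac{r(a)}{g(a)-\log m}\,da=\log\frac{g(b/2)-\log m}{g(b)-\log m}\le\kappa .
\]
Second, a set of $j\le d/2$ vertices grows at rate at least $j/2$. So the mean time for $B(o,\cdot)$ to exceed $d/2$ vertices is at most $2.5\log d$. By Markov's inequality,
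\begin{align}\label{eq:start}
V(5\log d)\ge d/4,\qquad\text{and hence}\qquad g(2\eta)\ge\tfrac12\log d .
\end{align}
In particular, Lemma~\ref{lem:chain} applies with $(m,\beta,h)=(1,0,1)$ for every $a\le2\eta$.

Suppose that $g(\eta)\ge\log d$. Choose $a$ by \eqref{eq:pigeon} with $b=\eta$ and $m=1$, and set $\rho_0=300r(a)$ and $\Gamma_0=g(a)$. Lemma~\ref{lem:moore}(ii) gives $R\le\rho_0$, so (a) holds.

Suppose instead that $g(\eta)<\log d$. Set $\rho_0=300r(2\eta)$ and $\Gamma_0=g(2\eta)$. By \eqref{eq:g} and \eqref{eq:start},
\[
\tfrac12\log d\le\Gamma_0\le r(2\eta)\le g(\eta)/\eta\le\eta^{-1}\log d .
\]
So $\Gamma_0\le\rho_0\le C\Gamma_0$ and $\rho_0\ge150\log d$. Each neighbor of $o$ lies in $B(o,\Gamma_0/10)$ with probability at least $1-e^{-2/d}\ge1/d$. By \eqref{eq:leak}, at most $de^{-\Gamma_0/20}\le d/2$ neighbors lie outside $U(o,\rho_0)$. Thus $|U(o,\rho_0)|\ge m:=d/8$.

Define $h=\max_{t>0}t^{-1}\log(V(t)/m)$. By \eqref{eq:start} and $V(t)\le e^t$, we have $1\le1/h\le8\log d$. Also $V(t)\le me^{ht}$ for all $t$, with equality for some $t$. So $g(a)\ge\log m$ for all $a<h$, and Lemma~\ref{lem:moore}(ii) gives
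\begin{align}\label{eq:R}
R\le250\,r(a)\quad\text{for all }a\le\eta h .
\end{align}
If $r(\eta h)\le2000\kappa\rho_0/\eta$, then (a) holds. Otherwise put $b=\eta h/2$. By \eqref{eq:g},
\[
g(b)-\log m\ge b\,r(\eta h)\ge1000\,\kappa h\rho_0 .
\]
Since $h\rho_0\ge1$ and $\log(1/h)\le2\kappa$, condition \eqref{eq:gain} holds with $\beta=\rho_0$ for every $a\le b$. Choose $a$ by \eqref{eq:pigeon}, and set $\rho_1=300r(a)$ and $\Gamma_1=g(a)-\log m$. Lemma~\ref{lem:chain} and \eqref{eq:R} give (b).
\end{Proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:pair}}\label{sec:proof}
Observation~\ref{obs:basic}(c) speeds up a path at a cost per edge. For case (b) of Lemma~\ref{lem:scales} we need a version that pays only per exit.

\begin{lem}\label{lem:skeleton}
Let $W\subset\cN$, let $N\ge1$ be an integer, and suppose $0<\theta\le1$ and $0<\theta t\le N\rho$. The probability that some self-avoiding timed path in $[0,t]$ from $o$ to $W$ has fewer than $N$ $\rho$-exits is at most
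\begin{align}
(8/\theta)^N\,\P[T(o,W)\le3N\rho].
\end{align}
\end{lem}

\begin{Proof}
Put $y_0=o$. A \emph{skeleton} is a sequence of distinct directed edges $(x_1,y_1),\dots,(x_j,y_j)$, with $0\le j<N$, such that $D(y_{l-1},x_l)\le\rho$ for all $l$ and $D(y_j,w)\le\rho$ for some $w\in W$. For a path as in the statement, the edges by which it enters its exits form a skeleton.

Divide $[0,t]$ into $N$ equal slots. The skeleton edges ring in slots $i_1\le\dots\le i_j$, and there are at most $\binom{2N}{N}\le4^N$ such sequences. Fix one. Let $\pi$ be the probability that there is a skeleton of length $j$ whose $l$-th edge rings in slot $i_l$ for every $l$.

This probability does not decrease if the $l$-th edge is tested against its own independent copy of the clocks. This is the splitting argument of van den Berg and Kesten~\cite{bk}, which runs as follows. Take the indicators ``the edge $f$ rings in slot $i$'' one at a time, and replace each by independent copies indexed by $l$. A skeleton uses $f$ at most once. So, given all the other variables, either the event is already decided, or it holds exactly when some copy in a certain nonempty set equals $1$. That is at least as likely for independent copies as for identical ones.

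We now have $j$ independent windows of length $t/N$. Thinning them as in Observation~\ref{obs:basic}(c) shows that $j$ independent windows of length $\rho$ contain a skeleton, with its $l$-th edge ringing in the $l$-th window, with probability at least $\theta^N\pi$. Place these windows in order on the time axis, with $j+1$ windows of length $2\rho$ before, between and after them. Given a skeleton, the new windows bridge all its gaps with probability at least $2^{-N}$, by Observation~\ref{obs:basic}(b). Hence $\P[T(o,W)\le3N\rho]\ge(\theta/2)^N\pi$.
\end{Proof}

\begin{lem}\label{lem:core}
There is an absolute constant $C_0\ge1$ such that the following holds for all sufficiently large $n$. Let $k\ge1$ be an integer, let $k\le t\le k\log n$, and put
\[
x=C_0\,\kappa\,k\log^2(et/k).
\]
Let $F\subset\cN$ be a random set, independent of the edge clocks, with $\P[v\in F]\le\sigma/n$ for all $v$, where $\sigma\le t$. Let $\cE$ be the event that a timed path in $[0,t]$ with at most $k$ edges leads from $o$ to $F$. If $x\le y<\max_vD(o,v)$, then
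\begin{align}
\P[\cE]\le\frac1{\log n}+\frac{6x}{y}\cdot\frac{\sigma\,|U(o,y)|}{n}.
\end{align}
\end{lem}

\begin{Proof}
Call a timed path \emph{short} if it starts at $o$, lies in $[0,t]$, is self-avoiding and has at most $k$ edges. By erasing loops, $\cE$ is the event that a short path ends in $F$. We show that one of the following holds:
\begin{itemize}
\item[(I)] $\P[\cE]\le1/\log n$.
\item[(II)] $R\le x$, and with probability at least $1-1/\log n$ all short paths end in $U(o,x)$.
\end{itemize}

This suffices. In case (II) we have $\P[\cE]\le1/\log n+\sigma|U(o,x)|/n$. Take a path in $G$ from $o$ to a vertex outside $U(o,y)$. Along it, $D(o,\cdot)$ changes by at most $x$ per step. So for each integer $0\le i<\lfloor y/(3x)\rfloor$ it contains a vertex $v_i$ with $3ix\le D(o,v_i)<3ix+x$. The sets $U(v_i,x)$ are disjoint subsets of $U(o,y)$. Hence $|U(o,x)|\le(6x/y)|U(o,y)|$, a bound that is trivial when $y<3x$.

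If $d<d_0$, then $kR\le kd_0\le x$ and (II) holds. Assume $d\ge d_0$, and put $\Lambda=\log(et/k)$ and $w=k\Lambda$. If $w\le\frac12\log n$, then $t\le\log^2n$, and counting timed paths gives (I):
\[
\P[\cE]\le\frac tn\sum_{j\le k}\frac{t^j}{j!}\le\frac tn\,e^{w}\le\frac{\log^2n}{\sqrt n}.
\]

Assume $w>\frac12\log n$, and take $(\rho_0,1,\Gamma_0)$ from Lemma~\ref{lem:scales}. Let $N=\lceil160w/\Gamma_0\rceil$, so that $160w\le N\Gamma_0\le162w$. By Observation~\ref{obs:basic}(c) with $\theta=k/t$, and admissibility,
\begin{align}\label{eq:few}
\P[\text{some short path has at least $N$ $\rho_0$-exits}]\le(t/k)^ke^{3k-4w}\le e^{-w}\le n^{-1/2}.
\end{align}
In case (a) of Lemma~\ref{lem:scales} we have $N(\rho_0+R)\le C\kappa w\le x$, so (II) follows from \eqref{eq:exits}.

It remains to treat case (b). Put
\[
t'=3N\rho_0,\qquad w'=4ht'\Lambda,\qquad\nu=\log(8n/d)\ge\Gamma_1\ge10\kappa .
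\]
Since $k\le N\rho_0\le Cw$, we have $hk\le w'\le Chk\Lambda^2$. Since $h\rho_0\ge1$, we have $(8t/k)^N\le e^{3N\Lambda}\le e^{ht'\Lambda}\le e^{w'-3ht'}$. By \eqref{eq:few} and Lemma~\ref{lem:skeleton} with $\theta=k/t$, every fixed set $W$ satisfies
\begin{align}\label{eq:transfer}
\P[\text{some short path ends in }W]\le n^{-1/2}+e^{w'-3ht'}\,\P[T(o,W)\le t'].
\end{align}

Suppose that $w'\le\nu/2$. Condition on $F$ and take $W=F$. On average over $F$,
\[
\P[T(o,F)\le t']\le tV(t')/n\le te^{ht'-\nu}.
\]
Moreover $t\le(w'/h)\log n\le4\nu\log^2n$. Therefore
\[
\P[\cE]\le n^{-1/2}+4\nu e^{-\nu/2}\log^2n\le n^{-1/2}+40\kappa(\log n)^{-3},
\]
and (I) holds.

Suppose finally that $w'>\nu/2$. Let $N'=\lceil80w'/\Gamma_1\rceil$, so that $N'\Gamma_1\le82w'$ and
\[
N'(\rho_1+R)\le C\kappa w'/h\le C\kappa k\Lambda^2\le x .
\]
Take $W=\cN\setminus U(o,x)$. By \eqref{eq:exits}, every walk from $o$ to $W$ has at least $N'$ $\rho_1$-exits. Admissibility gives $\P[T(o,W)\le t']\le e^{3ht'-2w'}$. The right side of \eqref{eq:transfer} is then at most $n^{-1/2}+e^{-w'}\le n^{-1/2}+(\log n)^{-5}$, and (II) holds.
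\end{Proof}

\begin{Proof}[ of Theorem~\ref{thm:main}]
Let $c_1=\eps^2/(200C_0)$ and $k=\lfloor c_1A/\ell\rfloor$. Every route has at least one hop, so we may assume $k\ge1$. Then $A>2$.

Take $t=\sigma=A/\eps$ and $y=A/2$, and let $F$ be the set of nodes whose source clock rings in $[0,t]$. Observation~\ref{obs:basic}(d) gives $|U(o,y)|\le2n/A<n$, so $y<\max_vD(o,v)$. If $n$ exceeds some $n_1=n_1(\eps)$, then
\[
et/k\le2e\ell/(c_1\eps)\le\kappa^2\le\log n,\qquad\text{so}\qquad x\le4C_0k\ell\le4C_0c_1A\le y .
\]
By Lemma~\ref{lem:core}, after increasing $n_1$, a route with age at most $t$ and at most $k$ hops exists with probability at most
\[
\frac1{\log n}+\frac{96C_0c_1}{\eps}\le\eps .
\]
For $n\le n_1$ we have $A\le n\le n_1$. So the first claim holds for all $n$ with $c_\eps=\min\{c_1,1/n_1\}$. Since $\P[X\le4A]\ge3/4$, the choice $\eps=1/4$ gives the lower bound in \eqref{eq:main}.

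For the upper bound, let $M_t=\sum_\gamma\exp(|\gamma|-et)$, where the sum is over timed paths $\gamma$ from $o$ in $[0,t]$ and $|\gamma|$ is the number of edges. Each timed path is extended at rate $1$, so $M_t$ is a nonnegative martingale with $M_0=1$. The age $X$ is a stopping time for the reversed clocks, including those of the source. Hence $\E\exp(H-1-eX)\le\E M_X\le1$, and Jensen's inequality gives $\E H\le eA+1$.
\end{Proof}

\begin{Proof}[ of Theorem~\ref{thm:pair}]
The pair $(T(o,v),H(o,v))$ has the law of the arrival time and the number of edges of a timed path that first reaches $v$. The same martingale therefore gives the upper bound.

For the lower bound, put $L=\E T(o,v)$ and $k=\lfloor c_1L/\ell\rfloor$, with $c_1$ as above for $\eps=1/4$. Since $H(o,v)\ge1$ and $L\le nd$, we may assume that $k\ge1$ and that $n$ is large. Apply Lemma~\ref{lem:core} with $F=\{v\}$, $\sigma=2$, $t=4L$ and $y=L/2$. As before $x\le4C_0c_1L$, and so
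\[
\P[T(o,v)\le4L,\ H(o,v)\le k]\le1/\log n+96C_0c_1\le1/4 .
\]
By Markov's inequality, $H(o,v)\ge k+1$ with probability at least $1/2$.
\end{Proof}

\section{Misinformation and Age in Vertex-Transitive Networks}\label{sec:misinfo}
We use the two-state degradation model of~\cite{msu}. Packets from the source are true. Each node-to-node transmission keeps a true packet true with probability $p$, independently, and a false packet stays false. Let $P(G)$ be the expected fraction of nodes that hold a true packet.

\begin{thm}\label{thm:misinfo}
For every vertex-transitive network and all $p,\eps\in(0,1)$,
\begin{align}
p^{eA}\le P(G)\le2\eps+p^{\,c_\eps A/\ell-1}.
\end{align}
Hence, along any sequence of such networks and values of $p$, we have $P(G)\to1$ if $(1-p)A\to0$, and $P(G)\to0$ if $(1-p)A/\ell\to\infty$.
\end{thm}

\begin{Proof}
Whether a packet is accepted does not depend on its content. So $P(G)=\E p^{H-1}$, where $H$ is the hopcount of the packet stored at $o$. The lower bound follows from Jensen's inequality and \eqref{eq:main}. By Markov's inequality and Theorem~\ref{thm:main}, $H>c_\eps A/\ell$ with probability at least $1-2\eps$. This gives the upper bound. The limits follow because $A\ge1$ and $\eps$ is arbitrary.
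\end{Proof}

In words, a vertex-transitive network tolerates a corruption probability of $1/A$ per hop, up to the factor $\ell$, whatever its topology. Suppose two such networks on $n$ nodes have mean ages $A_1$ and $A_2$ with $A_2/(\ell A_1)\to\infty$. Then there is a value of $p$ at which almost every node of the fresher network is truthful and almost every node of the staler one is misinformed.

The estimates of Section~\ref{sec:tails} also bound the age itself. Let $b_j$ be the number of vertices within graph distance $j$ of $o$, and let $m_*=\min\{j:jb_j\ge n\}$. Maranzatto and Michelen~\cite[Theorem~1]{mm} proved that $A\le3d\,m_*$, and showed that the factor $d$ is needed for finite trees. Under transitivity, the dependence on the degree is much weaker.

\begin{thm}\label{thm:age}
Every vertex-transitive network with $d\ge2$ satisfies $A\le C\kappa\,m_*\log^2d$.
\end{thm}

\begin{Proof}
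By Observation~\ref{obs:basic}(d), it suffices to show that $D(o,v)\le C\kappa m_*\log^2d$ for every $v$ within graph distance $m_*$ of $o$. This is clear if $d<d_0$. Otherwise, either case of Lemma~\ref{lem:scales} provides an admissible triple $(\rho,h,\Gamma)$ with $h\le1$, $\Gamma\le\log n$ and $\rho+R\le C\kappa\Gamma\log d$. Since $n\le m_*(d+1)^{m_*}$, we have $\Gamma\le Cm_*\log d$.

Fix a path from $o$ to $v$ with at most $m_*$ edges, and let $N$ be its number of $\rho$-exits. With probability at least $(2d)^{-m_*}$, its $i$-th edge rings in $(i-1,i]$ for every $i$. By admissibility, $N\Gamma\le Cm_*\log d$. Then \eqref{eq:exits} gives $D(o,v)\le(N+1)(\rho+R)\le C\kappa m_*\log^2d$.
\end{Proof}

\section{Remarks}\label{sec:remarks}
Regularity cannot replace transitivity in Theorem~\ref{thm:main}. Take $d$ copies of $K_{d+1}$, delete one edge from each, and use the freed endpoints to join the copies in a ring. A copy receives transmissions from outside at total rate $3/d$, so $A\ge d/3$. A set of $j$ vertices in a copy has at least $j(d+1-j)-1$ edges to the rest of that copy, so a copy is covered in mean time $O(\log d)$. Hence $A=O(d)$, and the optimal path crosses $O(1)$ edges between copies on average. Outside an event of probability $1/n$, all passage times within copies are $O(\log^2d)$ by independent attempts, and all self-avoiding paths of such weight have $O(\log^2d)$ edges by path counting. Thus $\E H(o,n_0)=O(\log^2n)$, while $A=\Theta(\sqrt n)$.

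We stated Theorem~\ref{thm:misinfo} as a threshold because decay of the form $p^{\Theta(A)}$, as proposed in~\cite{msu}, cannot hold in general for fixed $p$. With probability $1/(n+1)$, the last transmission to $o$ came from the source. So $P(G)\ge1/(n+1)$, even on the ring.

Packets may instead carry version numbers, generated at a fixed rate $\lambda_e$, with ties rejected. The stored packet then follows a route of age at most $X+Y$, where $Y$ is exponential of rate $\lambda_e$. The first claim of Theorem~\ref{thm:main} covers such routes, and the martingale can be stopped at $X+Y$. So the two limits in Theorem~\ref{thm:misinfo} hold in that model as well.

We do not know whether $\ell$ can be replaced by a constant. The essential loss is in the choice of scale \eqref{eq:pigeon}, and it arises when the growth rate of $V$ declines slowly over many scales. Excluding this behavior, or exploiting it in a counterexample, appears to require an understanding of vertex-transitive graphs whose growth is only slightly subexponential.

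\begin{thebibliography}{99}

\bibitem{yates}
R.~D. Yates.
\newblock The age of gossip in networks.
\newblock In {\em IEEE ISIT}, July 2021.

\bibitem{buyukates}
B.~Buyukates, M.~Bastopcu, and S.~Ulukus.
\newblock Version age of information in clustered gossip networks.
\newblock {\em IEEE Jour. on Selected Areas in Information Theory}, 3(1):85--97, 2022.

\bibitem{connectivity}
A.~Srivastava and S.~Ulukus.
\newblock Network connectivity--information freshness tradeoff in information dissemination over networks.
\newblock arXiv:2405.19310.

\bibitem{mm}
T.~J. Maranzatto and M.~Michelen.
\newblock Age of gossip from connective properties via first passage percolation.
\newblock arXiv:2409.12710.

\bibitem{kaswan}
P.~Kaswan and S.~Ulukus.
\newblock Information mutation and spread of misinformation in timely gossip networks.
\newblock In {\em IEEE Globecom}, December 2023.

\bibitem{msu}
T.~J. Maranzatto, A.~Srivastava, and S.~Ulukus.
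\newblock Information degradation and misinformation in gossip networks.
\newblock arXiv:2501.13086.

\bibitem{janson}
S.~Janson.
\newblock One, two and three times $\log n/n$ for paths in a complete graph with random weights.
\newblock {\em Combinatorics, Probability and Computing}, 8(4):347--361, 1999.

\bibitem{bhh}
S.~Bhamidi, R.~van~der Hofstad, and G.~Hooghiemstra.
\newblock First passage percolation on the Erd\H{o}s--R\'enyi random graph.
\newblock {\em Combinatorics, Probability and Computing}, 20(5):683--707, 2011.

\bibitem{aminiperes}
H.~Amini and Y.~Peres.
\newblock Shortest-weight paths in random regular graphs.
\newblock arXiv:1210.2657.

\bibitem{martinsson}
A.~Martinsson.
\newblock Unoriented first-passage percolation on the $n$-cube.
\newblock {\em Annals of Applied Probability}, 26(5), 2016.

\bibitem{deykim1}
P.~S. Dey and D.~Kim.
\newblock Phase transition and fluctuation results for first-passage percolation on spread-out cycle graphs.
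\newblock arXiv:2609.00110.

\bibitem{deykim2}
P.~S. Dey and D.~Kim.
\newblock Mean-field fluctuations for first-passage percolation with symmetric kernels.
\newblock arXiv:2611.17234.

\bibitem{aldous}
D.~J. Aldous.
\newblock Weak concentration for first passage percolation times on graphs and general increasing set-valued processes.
\newblock arXiv:1604.06418.

\bibitem{giakkoupis}
G.~Giakkoupis.
\newblock Tight bounds for rumor spreading with vertex expansion.
\newblock arXiv:1302.6243.

\bibitem{babai}
L.~Babai and M.~Szegedy.
\newblock Local expansion of symmetrical graphs.
\newblock {\em Combinatorics, Probability and Computing}, 1(1):1--11, 1992.

\bibitem{moore}
N.~Alon, S.~Hoory, and N.~Linial.
\newblock The Moore bound for irregular graphs.
\newblock {\em Graphs and Combinatorics}, 18(1):53--57, 2002.

\bibitem{kesten}
H.~Kesten.
\newblock Aspects of first passage percolation.
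\newblock In {\em \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIV}, Lecture Notes in Mathematics 1180. Springer, 1986.

\bibitem{bk}
J.~van~den Berg and H.~Kesten.
\newblock Inequalities with applications to percolation and reliability.
\newblock {\em Journal of Applied Probability}, 22(3):556--569, 1985.

\end{thebibliography}
\end{document}
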